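# On the Convergence of the Iteration Sequence in Semidefinite Programming When Centering Is Phased Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang and Ye proved that primal-dual interior-point iterates for linear programming converge if they stay in a wide neighborhood of the central path, the step-lengths stay away from zero, and the centering parameters tend to zero R-linearly. We study this theorem for strictly feasible semidefinite programs and the Nesterov-Todd direction. As it stands it is false, even for a strictly complementary problem of order four and in arbitrarily narrow neighborhoods.

Two results replace it, both for feasible iterates that stay in a fixed, arbitrarily wide neighborhood. First, Q-superlinear convergence of the duality gap implies convergence of the iterates. Second, the iterates converge if a strictly complementary solution exists, the centering parameters are summable, and the step-lengths have a positive limit. Examples show that none of these three hypotheses can be omitted.

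**Keywords:** Semidefinite programming, Nesterov-Todd direction, Convergence of iteration sequence, Strict complementarity.

## 1 Introduction

We consider the semidefinite program

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ (1\le i\le m),\qquad X\succeq0, \tag{1.1}$$

where the matrices are real symmetric of order $n$ and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. Let $\mathcal L=\{U:\langle A_i,U\rangle=0\text{ for all }i\}$. A pair $z=(X,S)$ is *feasible* if $X$ is feasible for (1.1), $S\in C+\mathcal L^\perp$ and $S\succeq0$. It is *strictly feasible* if also $X,S\succ0$. A *solution* is a feasible pair with $XS=0$, and it is *strictly complementary* if $X+S\succ0$.

We assume that a strictly feasible pair exists. The generic primal-dual method, with the direction of Nesterov and Todd [11], is as follows.

**Algorithm 1.** *Start from a strictly feasible $z^0$. For $k=0,1,2,\dots$:*

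1. *Set $\mu_k=\langle X^k,S^k\rangle/n$ and select $\sigma_k\in[0,1)$.*
2. *Let $W\succ0$ satisfy $WS^kW=X^k$. Find $\Delta z^k=(\Delta X,\Delta S)\in\mathcal L\times\mathcal L^\perp$ with*
$$\Delta X+W\Delta S\,W=\sigma_k\mu_k(S^k)^{-1}-X^k. \tag{1.2}$$
3. *Select $\tau_k\in(0,1)$ and set $\alpha_k=\min(1,\tau_k\hat\alpha_k)$, where $\hat\alpha_k$ is the largest feasible step along $\Delta z^k$.*
4. *Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.*

The duality gap obeys

$$\mu_{k+1}=\theta_k\mu_k,\qquad \theta_k=1-\alpha_k+\alpha_k\sigma_k. \tag{1.3}$$

For diagonal matrices this is the linear programming algorithm studied by Tapia, Zhang and Ye [14]. Their assumptions are the following.

- **A1** $\mu_k\to0$.
- **A2** $\lambda_{\min}(X^kS^k)\ge\gamma\mu_k$ for all $k$ and some $\gamma\in(0,1)$.
- **A3** $\sigma_k\to0$.
- **A4** $\sigma_k\to0$ at least R-linearly.
- **A5** $\sigma_k=O(\mu_k)$.
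- **A6** $\inf_k\tau_k>0$.

They showed that A1, A2, A4 and A6 imply convergence of $\{z^k\}$, and that under A1-A3 a divergent sequence has a continuum of limit points. Their motivation came from the theory of superlinear convergence [17], where convergence of the iterates had been a hypothesis. Gonzaga and Tapia [3] and Bonnans and Gonzaga [2] later treated many other algorithms for linear programming and linear complementarity.

Less is known for semidefinite programs with more than one solution. The central path converges [4], and so do the Alizadeh-Haeberly-Overton weighted paths under strict complementarity [6]. Off-central paths of other directions can be much less regular [13], and affine-scaling iterates with some directions can approach a non-optimal point [10]. For algorithms, the usual conclusion is still that every limit point is optimal, with convergence when the solution is unique; see [16] for a recent instance.

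The closest work to ours is the local theory of Kojima, Shida and Shindoh [5], Potra and Sheng [12], and Luo, Sturm and Zhang [7]. It assumes strict complementarity. It also assumes, or enforces by extra centering, a tangency condition on the way the iterates approach the solution set. That condition is not available a priori when $\sigma_k\to0$ in a fixed neighborhood.

Our main result, Theorem 4.1, states that under A2 the iteration sequence converges, and has finite length, in two cases. The first is that $\mu_k\to0$ Q-superlinearly. Here nothing more is assumed about the problem or about the rate at which $\sigma_k\to0$. The second is that the following conditions hold.

- **B1** A strictly complementary solution exists.
- **B2** $\sum_k\sigma_k<\infty$.
- **B3** $\alpha_k$ converges to a positive limit.

Theorem 5.1 gives, for each of B1-B3, a divergent sequence that satisfies the other two together with A1-A3 and A6. In particular, the theorem of [14] does not carry over to semidefinite programming, even if strict complementarity is added to its hypotheses.

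Section 2 collects standard facts. Section 3 bounds the step in terms of the off-diagonal blocks of the iterates and then bounds those blocks. Section 4 proves the convergence theorem, Section 5 constructs the examples, and Section 6 contains final remarks.

## 2 Preliminaries

We use the Frobenius norm. The letters $c$ and $K$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ do not depend on $k$. We often omit the index $k$ and mark the index $k+1$ with a prime.

Orthogonality of $\mathcal L$ and $\mathcal L^\perp$ gives, for any two feasible pairs,

$$\langle X,\bar S\rangle+\langle\bar X,S\rangle=\langle X,S\rangle+\langle\bar X,\bar S\rangle. \tag{2.1}$$

Equation (1.2) is equivalent to each of

$$\begin{aligned}X'+WS'W&=(2-\alpha)X+\alpha\sigma\mu S^{-1},\\ W^{-1}X'W^{-1}+S'&=(2-\alpha)S+\alpha\sigma\mu X^{-1}.\end{aligned} \tag{2.2}$$

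Thus the algorithm is symmetric in $X$ and $S$. The matrix $(W^{-1/2}XW^{-1/2})^2$ is similar to $XS$, so A2 implies

$$\gamma\mu S^{-1}\preceq X\preceq n\mu S^{-1},\qquad \sqrt{\gamma\mu}\,W\preceq X\preceq\sqrt{n\mu}\,W. \tag{2.3}$$

The central path consists of the unique feasible pairs $(X(\mu),S(\mu))$ with $X(\mu)S(\mu)=\mu I$.

**Proposition 2.1**

(i) *The feasible pairs with $\langle X,S\rangle\le n\mu_0$ form a bounded set.*

(ii) *If $0<\nu\le\mu$, then $\frac{\nu}{2n\mu}X(\mu)\preceq X(\nu)\preceq2nX(\mu)$.*

(iii) *Under A2, $\frac{\gamma}{2n}X(\mu_k)\preceq X^k\preceq2nX(\mu_k)$.*

**Proof:** For (i), use (2.1) with $(\bar X,\bar S)=z^0$. Using it with the central pair shows that every feasible pair with $\langle X,S\rangle\le n\mu$ satisfies $X\preceq2nX(\mu)$ and $S\preceq2nS(\mu)$. The first inequality gives the upper bounds. Inverting the second gives the lower bounds, with the help of (2.3) in case (iii). □

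We need two further known facts.

- The central path is semialgebraic, and $X(\mu)$ has an orthogonal diagonalization that is semialgebraic in $\mu$. A bounded semialgebraic function of $\mu$ has a limit as $\mu\downarrow0$, and a positive one is asymptotic to $c\mu^p$ for some $c>0$ and rational $p$. See [1, 4].
- For a square matrix $H$, the $j$-th root of the $i$-th largest singular value of $H^j$ tends, as $j\to\infty$, to the $i$-th largest modulus of an eigenvalue of $H$. See [15].

## 3 Bounds on the Steps

Throughout this section we assume A1, A2 and B1. Write symmetric matrices in block form as $U=\begin{pmatrix}U_B&U_M\\U_M^T&U_N\end{pmatrix}$, in an orthonormal basis in which a strictly complementary solution is

$$X^*=\operatorname{diag}(X_B^*,0),\qquad S^*=\operatorname{diag}(0,S_N^*),\qquad X_B^*,S_N^*\succ0.$$

As is customary in the local theory [5, 7, 12], we rescale the blocks. With $T=\operatorname{diag}(I,\sqrt\mu\,I)$, put

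$$P=T^{-1}XT^{-1},\qquad Q=\mu^{-1}TST,\qquad \eta=\|P_M\|+\|Q_M\|.$$

By (2.1), $\langle X,S^*\rangle+\langle X^*,S\rangle=n\mu$, so $X_N$ and $S_B$ are $O(\mu)$. Hence $P$ and $Q$ are bounded. The eigenvalues of $PQ$ are at least $\gamma$, and therefore

$$cI\preceq P,Q\preceq KI. \tag{3.1}$$

Let $G\succ0$ satisfy $GQG=P$, and let $\mathcal L_\mu=T^{-1}\mathcal LT^{-1}$. The rescaled directions $\Delta P=T^{-1}\Delta XT^{-1}$ and $\Delta Q=\mu^{-1}T\Delta S\,T$ satisfy

$$\Delta P+G\,\Delta Q\,G=\sigma Q^{-1}-P,\qquad\Delta P\in\mathcal L_\mu,\quad\Delta Q\in\mathcal L_\mu^\perp. \tag{3.2}$$

Define

$$\begin{aligned}\mathcal L_B&=\{U_B:U\in\mathcal L,\ U_M=0,\ U_N=0\},\\ \mathcal L_M&=\{U_M:U\in\mathcal L,\ U_N=0\},\\ \mathcal L_N&=\{U_N:U\in\mathcal L\}.\end{aligned}$$

Let $\mathcal L_0$ consist of the matrices whose three blocks lie in these three spaces. The primal optimal set is $\{\operatorname{diag}(Z,0):Z\in X_B^*+\mathcal L_B,\ Z\succeq0\}$.

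**Lemma 3.1** *The orthogonal projectors onto $\mathcal L_\mu$ and $\mathcal L_0$ differ by $O(\sqrt\mu)$. Moreover, $P_N\in\mathcal L_N$, $Q_B\perp\mathcal L_B$, and*

$$\operatorname{dist}(X_B,\,X_B^*+\mathcal L_B)=O(\sqrt\mu),\qquad\langle P_M,Q_M\rangle=O(\sqrt\mu).$$

**Proof:** Take a basis of $\{U\in\mathcal L:U_M=0,\ U_N=0\}$. Extend it to a basis of $\{U\in\mathcal L:U_N=0\}$, and then to one of $\mathcal L$. Apply $U\mapsto T^{-1}UT^{-1}$ and multiply the three groups by $1$, $\sqrt\mu$ and $\mu$, respectively. The result is a basis of $\mathcal L_\mu$ within $O(\sqrt\mu)$ of a fixed basis of $\mathcal L_0$. This proves the first claim.

The next two claims follow from $X-X^*\in\mathcal L$ and $S-S^*\in\mathcal L^\perp$. Finally, $P-X^*\in\mathcal L_\mu$ and $Q-S^*\in\mathcal L_\mu^\perp$ are bounded. They therefore lie within $O(\sqrt\mu)$ of $\mathcal L_0$ and $\mathcal L_0^\perp$, which gives the two estimates. □

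The following lemma replaces the bound $\|\Delta z\|=O(\mu+\sigma)$ of [14]. It is essential that $\eta$ enters squared. Let $\Pi_B$ be the orthogonal projector onto $\mathcal L_B$.

**Lemma 3.2** *We have*

$$\|\Delta z\|+\|\Delta Q_B+Q_B\|=O(\sigma+\eta^2+\sqrt\mu). \tag{3.3}$$

*Moreover, there are self-adjoint operators $\mathcal H_k$ on $\mathcal L_B$, with spectra in a fixed interval $[c,K]$, such that*

$$\Delta X_B=\sigma\,\mathcal H_k^{-1}\Pi_B(X_B^{-1})+O(\eta^2+\sqrt\mu). \tag{3.4}$$

**Proof:** System (3.2) is uniquely solvable for every positive definite pair $(P,Q)$ and every subspace. Its solution is smooth in $P$, $Q$, $\sigma$ and the projector onto the subspace. By (3.1) and Lemma 3.1, replacing $\mathcal L_\mu$ by $\mathcal L_0$ changes the solution by $O(\sqrt\mu)$.

The space $\mathcal L_0$ is invariant under conjugation by $\operatorname{diag}(I,-I)$. Consequently, the diagonal blocks of the new solution are even functions of $(P_M,Q_M)$. By Taylor's theorem, setting $P_M=Q_M=0$ changes them by $O(\eta^2)$.

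The system now decouples. If $G_0\succ0$ satisfies $G_0Q_BG_0=X_B$, its $B$ block is equivalent to

$$G_0^{-1}\Delta P_BG_0^{-1}+(\Delta Q_B+Q_B)=\sigma X_B^{-1},$$

where $\Delta P_B\in\mathcal L_B$ and $\Delta Q_B+Q_B\perp\mathcal L_B$. Applying $\Pi_B$ gives (3.4), with $\mathcal H_kU=\Pi_B(G_0^{-1}UG_0^{-1})$. Both terms on the left are then $O(\sigma)$, which gives the bounds on $\Delta X_B$ and $\Delta Q_B+Q_B$.

The bound on $\Delta S_N$ follows by symmetry. The remaining blocks of $\Delta z$ are $O(\sqrt\mu)$ because $\Delta P$ and $\Delta Q$ are bounded. □

In linear programming $\eta=0$. Here we must prove that $\sum\eta_k^2<\infty$. In the scaling of iteration $k$, the next iterate is

$$P^\sharp=\begin{pmatrix}P_B'&\sqrt\theta P_M'\\ \sqrt\theta P_M'^T&\theta P_N'\end{pmatrix},\qquad Q^\sharp=\begin{pmatrix}\theta Q_B'&\sqrt\theta Q_M'\\ \sqrt\theta Q_M'^T&Q_N'\end{pmatrix}.$$

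With $\Omega=G^{-1}$, equations (2.2) become

$$P^\sharp+GQ^\sharp G=(2-\alpha)P+\alpha\sigma Q^{-1}, \tag{3.5}$$

$$\Omega P^\sharp\Omega+Q^\sharp=(2-\alpha)Q+\alpha\sigma P^{-1}. \tag{3.6}$$

**Theorem 3.1** *Assume A2 and B1. If $\theta_k\to0$, then $\eta_k^2=O(\sqrt{\mu_k})$.*

**Proof:** The matrices $G$, $\Omega$, $P^{-1}$ and $Q^{-1}$ depend smoothly on $(P,Q)$ and are block diagonal when $\eta=0$. Their $M$ blocks are therefore $O(\eta)$. Also $1-\alpha\le\theta$ and $\alpha\sigma\le\theta$.

Put $e=\sqrt\theta\,\eta'+\theta\eta$. The $M$ blocks of (3.5) and (3.6) give

$$P_M=G_MQ_N'G_N+O(e),\qquad Q_M=\Omega_BP_B'\Omega_M+O(e). \tag{3.7}$$

From $\Omega G=I$ we get $\Omega_M=-\Omega_BG_MG_N^{-1}$. Hence

$$\langle P_M,Q_M\rangle=-\operatorname{tr}\big(Q_N'\,G_M^T\,\Omega_BP_B'\Omega_B\,G_M\big)+O(e\|G_M\|+e^2).$$

The trace is at least $c\|G_M\|^2$ by (3.1), and the left side is $O(\sqrt\mu)$ by Lemma 3.1. Thus $\|G_M\|^2=O(e^2+\sqrt\mu)$, and (3.7) yields $\eta^2=O(e^2+\sqrt\mu)$.

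Since $\theta_k\to0$, for all large $k$ we obtain

$$\eta_k^2\le\tfrac12\eta_{k+1}^2+K\sqrt{\mu_k}.$$

The sequence $\{\eta_k\}$ is bounded and $\{\mu_k\}$ decreases. Iterating the inequality gives $\eta_k^2\le2K\sqrt{\mu_k}$. □

When the gap converges only linearly, $\eta_k$ may rise and fall. We control it with a potential function whose weights depend on the rate of convergence. For $U\succ0$, define

$$R(U)=U_B^{-1}U_M,\qquad\Sigma(U)=U_N-U_M^TU_B^{-1}U_M,$$

$$\ell_1(U)=\log\det U_B,\qquad\ell_2(U)=\log\det\Sigma(U).$$

Then $\log\det U=\ell_1(U)+\ell_2(U)$. Our potential is

$$\Phi_\theta(P,Q)=\log\det P+\theta\,\ell_1(Q)+\theta^{-1}\ell_2(Q).$$

**Lemma 3.3** *If $\inf_k\theta_k>0$, then, with $\theta=\theta_k$,*

$$\Phi_\theta(P',Q')-\Phi_\theta(P,Q)\le-c\,\|R(Q')-\sqrt\theta\,R(Q)\|^2+K\sigma.$$

**Proof:** Let $Y=\Omega P^\sharp\Omega\succ0$. Since $2-\alpha=1+\theta-\alpha\sigma$, equation (3.6) reads

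$$Y+Q^\sharp=(1+\theta)\hat Q, \tag{3.8}$$

where $\hat Q=Q+O(\sigma)$ is a convex combination of $Q$ and $P^{-1}$. The $B$ block of (3.8) and the concavity of $\log\det$ give

$$\ell_1(Y)\le(1+\theta)\ell_1(\hat Q)-\theta\,\ell_1(Q'). \tag{3.9}$$

Let $F=\binom{-R(\hat Q)}{I}$. Completing the square shows that, for every $U\succ0$,

$$F^TUF=\Sigma(U)+\big(R(U)-R(\hat Q)\big)^TU_B\big(R(U)-R(\hat Q)\big).$$

Apply this to the three terms of (3.8). Since $\Sigma(Q^\sharp)=\Sigma(Q')$ and $R(Q^\sharp)=R(Q')/\sqrt\theta$, we obtain

$$\frac{\theta\,[\Sigma(Y)/\theta]+\Sigma(Q')}{1+\theta}\preceq\Sigma(\hat Q)-\frac{E^TQ_B'E}{1+\theta},\qquad E=R(Q')-\sqrt\theta\,R(\hat Q).$$

Take $\log\det$ of both sides. Bound the left side below by concavity, and the right side above by the tangent at $\Sigma(\hat Q)$. If $n_N$ is the order of the $N$ block, the result is

$$\ell_2(Y)-n_N\log\theta\le(1+\theta^{-1})\ell_2(\hat Q)-\theta^{-1}\ell_2(Q')-c\|E\|^2. \tag{3.10}$$

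On the other hand, $(\det G)^2=\det P/\det Q$. Therefore

$$\ell_1(Y)+\ell_2(Y)-n_N\log\theta=\log\det P'-\log\det P+\ell_1(Q)+\ell_2(Q).$$

Add (3.9) and (3.10) and substitute this identity. Replacing $\hat Q$ by $Q$ costs $O(\sigma)$ and gives the claim. □

**Theorem 3.2** *Assume A2, B1 and B2. If $\theta_k\to\rho\in(0,1)$, then $\sum_k\eta_k^2<\infty$.*

**Proof:** The gap converges linearly, so $\sum\sqrt{\mu_k}<\infty$. We have $\theta Q_B'=Q_B+\alpha\Delta Q_B$ and $Q_N'=Q_N+\alpha\Delta S_N$. By (3.3), both $Q_B'-Q_B$ and $Q_N'-Q_N$ are $O(\sigma+\eta^2+\sqrt\mu)$. Since $\Sigma(Q)=Q_N+O(\eta^2)$, it follows that

$$|\ell_i(Q^{k+1})-\ell_i(Q^k)|=O(\sigma_k+\eta_k^2+\eta_{k+1}^2+\sqrt{\mu_k}),\qquad i=1,2.$$

We may therefore replace $\Phi_{\theta_k}$ by $\Phi_\rho$ in Lemma 3.3, at a cost of $O(|\theta_k-\rho|)$ times this bound. The values of $\Phi_\rho$ are bounded by (3.1). Writing $R_k=R(Q^k)$ and summing, we get

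$$\sum_{k=0}^{J}\|R_{k+1}-\sqrt{\theta_k}R_k\|^2\le K+K\sum_{k=0}^{J}|\theta_k-\rho|(\eta_k^2+\eta_{k+1}^2), \tag{3.11}$$

with $K$ independent of $J$.

Let $\omega=\sup_k\sqrt{\theta_k}<1$. The triangle inequality and the convexity of the square give

$$\|R_{k+1}\|^2\le\omega\|R_k\|^2+(1-\omega)^{-1}\|R_{k+1}-\sqrt{\theta_k}R_k\|^2.$$

Hence $\sum_{k\le J}\|R_k\|^2$, and with it $\sum_{k\le J}\|Q_M^k\|^2$, is bounded by an expression of the same form as the right side of (3.11). By symmetry, so is $\sum_{k\le J}\|P_M^k\|^2$.

Since $\theta_k\to\rho$ and $\{\eta_k\}$ is bounded, we conclude that $\sum_{k\le J}\eta_k^2\le K+\frac12\sum_{k\le J}\eta_k^2$ for every $J$. □

## 4 Convergence Results

We first show that B1 is automatic when the gap converges superlinearly. For linear complementarity problems, results of this kind are due to Monteiro and Wright [9]. The lemma concerns Algorithm 1 only; higher-order methods can behave differently [8].

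**Lemma 4.1** *If A2 holds and $\theta_k\to0$, then a strictly complementary solution exists.*

**Proof:** Let $\xi_i(\theta,\mu)$ be the $i$-th largest eigenvalue of $X(\mu)^{-1}X(\theta\mu)$. At iteration $k$, put $Z=W^{-1/2}X'W^{-1/2}/\sqrt{\mu_k}$. By (2.2) and (2.3), we have $X'+WS'W\succeq X$ and $S'\preceq n\mu_{k+1}(X')^{-1}$. Hence

$$Z+n\theta_kZ^{-1}\succeq\sqrt\gamma\,I.$$

By (2.3) and Proposition 2.1(iii), the ordered eigenvalues of $Z$ are within constant factors of the $\xi_i(\theta_k,\mu_k)$. Therefore

$$\xi_i(\theta,\mu_k)+\theta/\xi_i(\theta,\mu_k)\ge c \tag{4.1}$$

for $\theta=\theta_k$. By Proposition 2.1(ii), increasing $\theta$ reduces each term by a factor of at most $2n$. Thus (4.1) holds for all $\theta\in[\theta_k,1]$, with $c$ independent of $\theta$ and $k$.

Write $X(\mu)=U(\mu)D(\mu)U(\mu)^T$ semialgebraically, with $U$ orthogonal and $D$ diagonal with nonincreasing entries $\lambda_i(\mu)\sim c_i\mu^{p_i}$. Since $X(\mu)$ and $S(\mu)$ are bounded, $0\le p_i\le1$. Put $F=UD^{1/2}$. For $\theta\in(0,1]$, the limit

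$$H(\theta)=\lim_{\mu\downarrow0}F(\mu)^{-1}F(\theta\mu)$$

exists, because the expression is semialgebraic and is bounded by Proposition 2.1(ii). The definition gives $H(\theta^j)=H(\theta)^j$. The squared singular values of $H(\theta)$ are the limits of the $\xi_i(\theta,\mu)$, so they satisfy (4.1).

We have $U(\mu)^TU(\theta\mu)\to I$, and $\lambda_l(\theta\mu)/\lambda_i(\mu)$ is bounded for $l\ge i$. Hence $H(\theta)$ is lower triangular, with diagonal entries $\theta^{p_i/2}$. Applying [15] to $H(1/2)$, we obtain

$$2^{-j(p_i+o(1))}+2^{-j(1-p_i+o(1))}\ge c\qquad(j\to\infty).$$

This forces $p_i\in\{0,1\}$. The eigenvalues $\lambda_i+\mu/\lambda_i$ of $X(\mu)+S(\mu)$ are therefore bounded away from zero, and the limit of the central path is strictly complementary. □

**Theorem 4.1** *Let $\{z^k\}$ be generated by Algorithm 1 and satisfy A2. Suppose that either*

(i) *$\mu_{k+1}/\mu_k\to0$, or*

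(ii) *B1, B2 and B3 hold.*

*Then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{z^k\}$ converges to a strictly complementary solution. In case (i), if $\sum_k\sigma_k=\infty$, the limit is the analytic center of the solution set.*

**Proof:** (i) By (1.3), $\alpha_k\to1$ and $\sigma_k\to0$. Lemma 4.1 gives B1, and Theorem 3.1 gives $\eta_k^2=O(\sqrt{\mu_k})$. As in [2, 3], we now regard centering as a descent method on the optimal face.

Let $f(Z)=-\log\det Z$ on the positive definite part of $X_B^*+\mathcal L_B$. Its minimizer $Z^c$ defines the primal analytic center, and its negative gradient is $g(Z)=\Pi_B(Z^{-1})$. Let $Z^k$ be the orthogonal projection of $X_B^k$ onto $X_B^*+\mathcal L_B$. By Lemma 3.1 and (3.4),

$$Z^{k+1}=Z^k+h_k\mathcal H_k^{-1}g(Z^k)+O(\sqrt{\mu_k}),\qquad h_k=\alpha_k\sigma_k\to0. \tag{4.2}$$

By (3.1), for large $k$ the points $Z^k$ and $Z^k+h_k\mathcal H_k^{-1}g(Z^k)$ lie in a compact convex set that contains $Z^c$ and on which $f$ is smooth and strongly convex. On this set $\psi=(f-f(Z^c))^{1/2}$ satisfies $c\psi\le\|g\|\le K\psi$, and so $\psi$ is Lipschitz.

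For large $k$, the step $h_k\mathcal H_k^{-1}g(Z^k)$ reduces $f$ by at least $ch_k\|g(Z^k)\|^2$. Consequently,

$$\psi(Z^{k+1})\le(1-ch_k)\psi(Z^k)+K\sqrt{\mu_k}.$$

It follows that $\sum h_k\psi(Z^k)<\infty$. By (4.2), $\{Z^k\}$ has finite length. If $\sum\sigma_k=\infty$, its limit must satisfy $\psi=0$. Since $X^k=\operatorname{diag}(Z^k,0)+O(\sqrt{\mu_k})$, the same conclusions hold for $\{X^k\}$. They hold for $\{S^k\}$ by symmetry.

(ii) If $\alpha_k\to1$, then $\theta_k\to0$ and (i) applies. Otherwise $\theta_k\to\rho\in(0,1)$. Then (3.3), B2 and Theorem 3.2 give $\sum\|\Delta z^k\|<\infty$.

In both cases the limit is a solution, and it is strictly complementary by (3.1). □

Case (i) includes the parameter choices used for superlinear convergence in [17].

**Corollary 4.1** *If A2 and A3 hold and $\tau_k\to1$, then $\mu_k\to0$ Q-superlinearly and $\{z^k\}$ converges.*

**Proof:** By (2.2) and (2.3), $S'\preceq KS$. Hence $X'\succeq\gamma\mu'(S')^{-1}\succeq c\theta X$, and likewise $S'\succeq c\theta S$. If $\alpha<1$, then $1-\tau$ is an eigenvalue of $X^{-1}X'$ or of $S^{-1}S'$, so $c\theta\le1-\tau$. If $\alpha=1$, then $\theta=\sigma$. Thus $\theta_k\to0$. □

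## 5 Necessity of the Assumptions

**Theorem 5.1** *In each of the following cases, Algorithm 1 can generate a divergent sequence that satisfies A1, A2, A3 and A6.*

(i) *$n=4$, B1 and A4 hold, and $\alpha_k$ takes only two values.*

(ii) *$n=4$, B1 holds, and $\alpha_k$ is constant.*

(iii) *$n=8$, $\sigma_k=0$ for all $k$, and $\alpha_k$ is constant.*

*In (i) and (ii), any $\gamma\in(0,1)$ may be prescribed in A2. In (iii), the sequence has exactly two limit points.*

Thus (i), (ii) and (iii) show that B3, B2 and B1, respectively, cannot be omitted. The sequence in (iii) satisfies all of A1-A6. It shows that the alternative in [14] between convergence and a continuum of limit points also fails.

We shall prescribe $\alpha_k$ rather than $\tau_k$. The gap is nonnegative at feasible pairs, so $\hat\alpha_k\le1/(1-\sigma_k)$. Any $\alpha_k\in(0,1]$ that preserves strict feasibility therefore arises from

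$$\tau_k=\alpha_k/\hat\alpha_k\in[\alpha_k(1-\sigma_k),1).$$

In our examples $\alpha_k(1-\sigma_k)$ is bounded away from zero, so A1 and A6 hold.

### 5.1 A strictly complementary problem

Consider the problem of order four

$$\min\ X_{22}+X_{44}\quad\text{s.t.}\quad X_{11}+X_{33}=2,\quad X\succeq0. \tag{5.1}$$

The dual slack is $S=\operatorname{diag}(s,1,s,1)$. The pair $\operatorname{diag}(1,0,1,0)$, $\operatorname{diag}(0,1,0,1)$ is a strictly complementary solution. We take $X$ block diagonal with two blocks of order two, a form that (2.2) preserves. Write

$$\mu^{-1}S^{1/2}XS^{1/2}=\Lambda_1\oplus\Lambda_2,\qquad\Lambda_i=\begin{pmatrix}a_i&c_i\\c_i&d_i\end{pmatrix},\qquad\Lambda_i^{1/2}=\begin{pmatrix}p_i&q_i\\q_i&r_i\end{pmatrix}.$$

Every positive definite pair $\Lambda_1,\Lambda_2$ with total trace $4$ arises from a strictly feasible point. The entries $w_1=X_{11}$ and $w_2=X_{33}$ are $w_i=2a_i/(a_1+a_2)$.

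Put $\rho=1-\alpha$, $\kappa=s'/s$ and $h=1+\rho-\kappa$. By (2.2), the blocks of $\mu^{-1}S^{1/2}X'S^{1/2}$ are $\Lambda_i^{1/2}\operatorname{diag}(h,\rho)\Lambda_i^{1/2}+\alpha\sigma I$. The constraint in (5.1) gives

$$h=1+\alpha\,\frac{q_1^2+q_2^2-2\sigma}{p_1^2+p_2^2}, \tag{5.2}$$

and the iteration is

$$\begin{aligned}a_i'&=\kappa\,(hp_i^2+\rho q_i^2+\alpha\sigma)/\theta,\\ c_i'&=\sqrt\kappa\,q_i(hp_i+\rho r_i)/\theta,\\ d_i'&=(hq_i^2+\rho r_i^2+\alpha\sigma)/\theta.\end{aligned} \tag{5.3}$$

Since $c_i=q_i(p_i+r_i)$, the sign of $c_i$ is preserved when $h,\kappa>0$.

**Lemma 5.1** *Let the eigenvalues of $\Lambda_1,\Lambda_2$ initially lie in $[3/4,5/4]$. Iterate with $\sigma=0$ and a sufficiently small constant $\alpha$. Then the following hold, with absolute constants.*

(i) *The iterates are strictly feasible, and the eigenvalues of each $\Lambda_i$ stay within $O(\sqrt\alpha)$ of their initial values.*

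(ii) *Each step changes $a_i$ and $d_i$ by $O(\alpha(q_1^2+q_2^2))$, and $\Lambda_i$ tends to a matrix $\operatorname{diag}(\bar a_i,\bar d_i)$.*

(iii) *If $c_i>0$ initially, then $\bar a_i\le\rho\bar d_i$ and $c_i^{k+1}/c_i^k\to\varphi(\bar a_i/\bar d_i)$, where*
$$\varphi(u)=\frac{\sqrt u+\rho}{\sqrt\rho\,(\sqrt u+1)}.$$

**Proof:** Put $\zeta=(q_1^2+q_2^2)/(p_1^2+p_2^2)$, so that $h=1+\alpha\zeta$ and $\kappa=\rho-\alpha\zeta$. While the eigenvalues lie in $[1/2,2]$, the number $\zeta$ is bounded. Then $\kappa>0$ for small $\alpha$, and the next iterate is strictly feasible. Direct calculation gives

$$\det\Lambda_i'=\frac{h\kappa}{\rho}\det\Lambda_i,\qquad\operatorname{tr}\Lambda_i'=\frac{h\kappa}{\rho}p_i^2+\Big(\kappa+\frac h\rho\Big)q_i^2+r_i^2,$$

$$\frac{h\kappa}{\rho}=1-\frac{\alpha^2\zeta(1+\zeta)}{\rho},\qquad\kappa+\frac h\rho=2+\frac{\alpha^2(1+\zeta)}{\rho}.$$

Thus one step changes the trace and the determinant by $O(\alpha^2(q_1^2+q_2^2))$.

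Next, $d_i'-d_i=(h/\rho-1)q_i^2\ge\alpha q_i^2$, while $d_1+d_2<4$. The sum of $\alpha(q_1^2+q_2^2)$ over the steps is therefore at most $4$. Hence the traces and determinants change by $O(\alpha)$ in total, and the eigenvalues by $O(\sqrt\alpha)$. For small $\alpha$ they never leave $[1/2,2]$. This proves (i).

Part (ii) follows from the same summability and from $a_i'-a_i=(h\kappa/\rho-1)p_i^2+(\kappa-1)q_i^2$.

The limit of $c_i'/c_i$ follows from (5.3), and it is at most $1$ because $c_i\to0$. The function $\varphi$ is strictly increasing and $\varphi(\rho)=1$. This proves (iii). □

The lemma also shows that the hypotheses of Theorem 4.1(ii) are met from an open set of block-diagonal starting points of (5.1).

**Proof of Theorem 5.1(i):** We alternate long runs of short steps with single full steps. Fix a small $\epsilon>0$, and let the short step-length be $\alpha=\epsilon^4$.

Let $\{i,j\}=\{1,2\}$. Call an iterate *of type $i$* if $c_1,c_2>0$ and, for some $\delta\in[\epsilon/20,3\epsilon/5]$, the entries of $\Lambda_i$ and $\Lambda_j$ are within $2\epsilon^2$ of those of

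$$\begin{pmatrix}1+\delta&\epsilon\\\epsilon&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1-\delta&0\\0&1\end{pmatrix},$$

respectively. Such iterates exist, and they satisfy $w_i\ge1+\epsilon/40$. We show how to pass from type $i$ to type $j$.

First take short steps with $\sigma=0$. Put $\beta=(\epsilon^2+\delta^2/4)^{1/2}$. By Lemma 5.1, up to errors $O(\epsilon^2)$,

$$\bar a_i=1+\tfrac\delta2-\beta,\qquad\bar d_i=1+\tfrac\delta2+\beta,\qquad\bar a_j=1-\delta,\qquad\bar d_j=1.$$

The limits of $w_j$ and $w_i$ are therefore $\bar w_j=1+\bar\delta$ and $\bar w_i=1-\bar\delta$, where

$$\bar\delta=\beta/2-3\delta/4+O(\epsilon^2).$$

The leading expression decreases with $\delta$ and lies in $[0.07\epsilon,0.5\epsilon]$. Hence $\bar\delta\in[\epsilon/20,3\epsilon/5]$ for small $\epsilon$. Also

$$\bar a_i/\bar d_i<\bar a_j/\bar d_j\le1-\epsilon/40<\rho.$$

Set $\chi=\varphi(1-\epsilon/40)<1$, which depends only on $\epsilon$. Lemma 5.1(iii) shows that $q_i/q_j\to0$ and $q_j^2=o(\chi^k)$ as the run continues.

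At a late iteration $k$, take a full step with

$$\alpha_k=1,\qquad\sigma_k=q_j^2/\epsilon^2\le\chi^k.$$

For this step, (5.2) and (5.3) apply with $\rho=0$ and $\theta=\sigma_k$. As the step is postponed, $h\to1$ and $\kappa/\sigma_k\to(2-\epsilon^2)/(\bar a_1+\bar a_2)$. It follows that

$$a_l'\to(1-\epsilon^2/2)\,\bar w_l\quad(l=1,2),\qquad d_j'\to1+\epsilon^2,\qquad d_i'\to1,$$

$$c_j'\to\epsilon\sqrt{(1-\epsilon^2/2)\,\bar w_j},\qquad c_i'\to0,$$

and $c_1',c_2'>0$. If $k$ is large enough, the new iterate is strictly feasible and is of type $j$, with parameter $\bar\delta$.

Repeat this construction forever. Then $\sigma_k\le\chi^k$ for every $k$, so A4 holds. All eigenvalues of $X^kS^k/\mu_k$ are $1+O(\epsilon)$, so A2 holds with the prescribed $\gamma$ if $\epsilon$ is small. The entry $w_1$ is infinitely often at least $1+\epsilon/40$ and infinitely often at most $1-\epsilon/40$. □

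**Proof of Theorem 5.1(ii):** Fix a small $\alpha$. Call an iterate *nearly central* if $c_1>0$, $c_2=0$, and the entries of $\Lambda_1,\Lambda_2$ are within $\alpha^2$ of those of $I$. At such an iterate $w_2=1+O(\alpha^2)$.

Start from a nearly central iterate and use $\sigma=0$. Lemma 5.1(iii) gives $\bar d_1-\bar a_1\ge\alpha\bar d_1\ge\alpha/2$. By Lemma 5.1(ii), the sum of $\alpha q_1^2$ over the run is at least $c\alpha$. Since $q_2=0$, we have $w_2'=hw_2$. Thus (5.2) gives $\bar w_2\ge1+c\alpha$ for small $\alpha$, with an absolute constant $c$.

Now consider steps with any fixed $\sigma\in(0,1/2]$, taken from the diagonal limiting state. With $A=a_1+a_2$, equations (5.2) and (5.3) become

$$A'-2=\frac\rho\theta(A-2),\qquad d_i'-1=\frac\rho\theta(d_i-1),\qquad w_i'-1=\Big(1-\frac{2\alpha\sigma}{A}\Big)(w_i-1).$$

These quantities tend monotonically to zero. Since $a_i=Aw_i/2$, the matrices $\Lambda_i$ stay within $O(\sqrt\alpha)$ of $I$. After finitely many steps their entries are within $\alpha^2/2$ of those of $I$.

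By continuity, the same finite sequence of steps, started from a sufficiently late iterate of the run with $\sigma=0$, stays within $O(\sqrt\alpha)$ of $I$ and ends at a nearly central iterate.

Repeat the construction, using $\sigma=1/(j+1)$ in the $j$-th round. Then A3 holds, and A2 holds with the prescribed $\gamma$ if $\alpha$ is small. The entry $w_2$ oscillates between $1+O(\alpha^2)$ and values above $1+c\alpha/2$. □

### 5.2 A problem without strict complementarity

**Proof of Theorem 5.1(iii):** We construct the sequence first and the problem afterwards. Notation is local to this proof. Let $r>0$ be small, and put $\rho=r^3$, $\alpha=1-\rho$ and $\Gamma=\operatorname{diag}(1,r)$. For $\sigma=0$, relation (2.2) is

$$X'+WS'W=(1+\rho)X. \tag{5.4}$$

It is preserved by direct sums, by exchanging $X$ and $S$, and by the maps $(X,S)\mapsto(HXH^T,\lambda H^{-T}SH^{-1})$ with $H$ invertible and $\lambda>0$.

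*Step 1: equations for a periodic solution of order two.* For $j=0,1$, put $X_j=G_jV_jG_j^T$ and $S_j=G_j^{-T}V_jG_j^{-1}$, where

$$V_j=\begin{pmatrix}p_j/r^2&\sqrt r\,q_j\\\sqrt r\,q_j&t_j\end{pmatrix},\qquad G_j=\begin{pmatrix}\sqrt{p_j}/r&u_j\sqrt{p_j/r}\\0&2^j\end{pmatrix},$$

with $p_0=1$ and $p_1=1+r^3\nu$. The seven unknowns are $q_j,t_j,u_j$ and $\nu$. Extend all subscripts with period two, and define

$$X^{k,j}=\Gamma^kX_{k+j}\Gamma^k,\qquad S^{k,j}=\rho^k\Gamma^{-k}S_{k+j}\Gamma^{-k}.$$

When $V_j\succ0$, the scaling matrix of $(X_j,S_j)$ is $G_jG_j^T$. Hence these sequences satisfy (5.4) if, for $j=0,1$,

$$gV_{j+1}g^T+\rho\,g^{-T}V_{j+1}g^{-1}=(1+\rho)V_j,\qquad g=G_j^{-1}\Gamma G_{j+1}. \tag{5.5}$$

Omit the subscript $j$ and mark $j+1$ with a prime. Set $\omega_0=2$ and $\omega_1=1/2$. Then

$$g=\begin{pmatrix}a&a\sqrt r\,\beta\\0&r\omega\end{pmatrix},\qquad a=\sqrt{p'/p},\qquad\beta=u'-r\omega u/a,$$

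and the three entries of (5.5) are equivalent to

$$\begin{aligned}2\beta q'+\beta^2t'&=(p^2-p'^2)/(r^3p'),\\ ra\omega(q'+\beta t')+(r^2q'-\beta p')/(a\omega)&=(1+r^3)q,\\ r^2\omega^2t'+(rt'-2r^2\beta q'+\beta^2p')/\omega^2&=(1+r^3)t.\end{aligned} \tag{5.6}$$

The matrices themselves are

$$X_j=\begin{pmatrix}\xi_j&x_j/\sqrt r\\x_j/\sqrt r&y_j\end{pmatrix},\qquad S_j=\begin{pmatrix}1&s_j/\sqrt r\\s_j/\sqrt r&v_j/r\end{pmatrix},$$

where, for $j=0,1$,

$$\xi=\frac{p^2}{r^4}+\frac{p(2uq+u^2t)}{r},\qquad x=2^j\sqrt p\,(q+ut),\qquad y=4^jt,$$

$$s=\frac{r^2q-up}{2^j\sqrt p},\qquad v=\frac{rt-2r^2uq+u^2p}{4^j}.$$

To the six equations (5.6) we add

$$2(x_0-x_1)(s_0-s_1)+(y_0-y_1)(v_0-v_1)=0. \tag{5.7}$$

*Step 2: solving the equations.* All seven equations extend smoothly to $r=0$. There the last two lines of (5.6) give $u_{j+1}=-\omega_jq_j$ and $t_j=q_j^2$. With $d=q_0q_1$, the first line becomes

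$$2u_1q_1+u_1^2t_1=4d^2-4d=-2\nu,\qquad2u_0q_0+u_0^2t_0=\tfrac14d^2-d=2\nu. \tag{5.8}$$

After eliminating $u_j$, $t_j$ and $\nu$, two equations remain. The first is $d(17d/4-5)=0$. The second is (5.7), which now reads

$$\Big(\frac{q_1}2-q_0\Big)\Big[q_0(2-d)-4q_1(1-2d)+(q_0^2-4q_1^2)\Big(q_0+\frac{q_1}2\Big)\Big]=0.$$

A solution is

$$q_0=\sqrt{10/17},\qquad q_1=2q_0,\qquad d=20/17,\qquad\nu=-120/289.$$

At this point the square bracket equals $-6q_0\ne0$. The gradients of the two equations are thus nonzero multiples of $(q_1,q_0)$ and $(-1,1/2)$, which are independent. Each eliminated unknown entered its equation linearly with a nonzero coefficient, so the full Jacobian is nonsingular.

The implicit function theorem gives a nearby solution of (5.6)-(5.7) for every small $r>0$. For this solution $V_j\succ0$. By (5.8),

$$r(\xi_1-\xi_0)\to2\nu-2\nu-2\nu=240/289\qquad(r\downarrow0).$$

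Fix $r$ so small that $\xi_0\ne\xi_1$.

*Step 3: the semidefinite program.* Define positive definite matrices of order eight by

$$\mathbf X^k=X^{k,0}\oplus X^{k,1}\oplus S^{k,0}\oplus S^{k,1},\qquad\mathbf S^k=S^{k,0}\oplus S^{k,1}\oplus X^{k,0}\oplus X^{k,1}.$$

They satisfy (5.4). Multiplying out gives

$$\langle\mathbf X^k,\mathbf S^l\rangle=(\xi_0+\xi_1)(\rho^k+\rho^l)+e_{k-l}\,(r^{k+2l}+r^{2k+l}), \tag{5.9}$$

where $e_i=r^{-1}\sum_{j=0}^1(2x_js_{j+i}+y_jv_{j+i})$ has period two in $i$. Equation (5.7) says that $e_0=e_1$.

The inner product of (5.4), at $k=0$, with $\mathbf S^0$ is

$$\langle\mathbf X^1,\mathbf S^0\rangle+\langle\mathbf X^0,\mathbf S^1\rangle=(1+\rho)\langle\mathbf X^0,\mathbf S^0\rangle.$$

Substituting (5.9) gives $e_0(1-r)^2(1+r)=0$. Hence $e_0=e_1=0$, and (5.9) yields

$$\langle\mathbf X^k-\mathbf X^0,\ \mathbf S^l-\mathbf S^0\rangle=0\qquad\text{for all }k,l.$$

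Let $\mathcal L$ be the span of the matrices $\mathbf X^k-\mathbf X^0$. Choose a basis $\{A_i\}$ of $\mathcal L^\perp$, and put $b_i=\langle A_i,\mathbf X^0\rangle$ and $C=\mathbf S^0$. Every pair $(\mathbf X^k,\mathbf S^k)$ is strictly feasible for this program. By (5.4), these pairs are the iterates of Algorithm 1 with $\sigma_k=0$ and $\alpha_k=\alpha$.

The eigenvalues of $\rho^{-k}\mathbf X^k\mathbf S^k$ are those of $V_0^2$ and $V_1^2$, so A2 holds. Finally, $S^{k,j}\to0$ and $X^{k,j}-\operatorname{diag}(\xi_{k+j},0)\to0$. Since $\xi_0\ne\xi_1$, there are exactly two limit points. □

## 6 Concluding Remarks

In linear programming, all but a summable part of the motion along the optimal face comes from centering. In a strictly complementary semidefinite program, the off-diagonal blocks supply a second source of motion, of size $O(\eta_k^2)$. When the step-lengths settle below one and the centering parameters are summable, a single potential function bounds the total motion of this kind. When the step-lengths do not settle, an occasional full step with a tiny centering parameter can rebuild the off-diagonal blocks, and the motion need never stop.

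All our results concern the Nesterov-Todd direction, and, as in [14], A2 is assumed rather than derived. In particular, Theorem 4.1(i) describes superlinearly convergent runs but does not say how to obtain one. The example in Theorem 5.1(iii) uses a wide neighborhood and a step-length close to one. We do not know whether A2, B1 and B2 imply convergence when $\tau_k$ is an arbitrary constant in $(0,1)$.
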